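# WORST-CASE RATES OF DETERMINISTIC AND RANDOMIZED NEWTON METHODS FOR A CLASS OF CONVEX OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations $x=B\Phi(Ax)$ in a Hilbert space, where $A$ and $B$ are bounded linear operators and $\Phi$ is a Lipschitz, pointwise convex operator with values in $L^2$. For compact $A$, under a global error bound and uniform invertibility of the linearizations, we prove an explicit global superlinear rate for the semismooth Newton method, safeguarded so that each step halves the residual. We also analyze a variant that linearizes at a Gaussian random point.

When $A$ acts between Hilbert spaces, $\|A\|\le 1/8$, $\|B\|\le1$ and $\Phi$ is 1-Lipschitz, we bound from below the worst-case error of every method that uses $k$ values and subgradients of $\Phi$. If the singular values of $A$ are of order $j^{-\beta}$, the $k$-th root of the optimal deterministic error is of order $(\ln k)^{-\beta}$, and Newton's method attains this order. For randomized methods it is $k^{-\min\{\beta,1\}+o(1)}$, attained by Newton steps with random linearization points. If $A$ is not compact, no method converges superlinearly on the whole class.

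**AMS subject classifications.** 49M15, 49J52, 65J15, 65Y20, 47B06

**Key words.** convex operator, semismooth Newton method, mesh independence, entropy numbers, randomization, oracle complexity

## 1. Introduction.

The semismooth Newton method solves a nonsmooth equation

$$F(x)=0 \tag{1.1}$$

by repeated linearization. If $F$ has a Newton derivative with uniformly bounded inverses, the iterates converge superlinearly from all starting points close to a solution [9, 17]. This statement contains no rate. The linearization error is $o(\|h\|)$, but not uniformly in the base point, as the function $\max\{0,x\}$ already shows. Newton differentiability therefore does not tell us when the superlinear phase begins, how fast it is, or how it depends on the data and the discretization. Nor does it tell us whether another method could make better use of the same derivatives.

We address these questions for operators of the form

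$$F(x)=x-B\Phi(Ax), \tag{1.2}$$

where $A$ and $B$ are linear and $\Phi$ is 1-Lipschitz and pointwise convex with values in a space $L^2(P)$. Brokate and Ulbrich [3] showed that parametric convex functions, among them the cumulated maximum, become Newton differentiable after composition with a compact operator. Christof and Wachsmuth [7] obtained a corresponding result for solution operators of unilateral obstacle problems. Bellman equations with finitely many states, for which Newton's method is policy iteration [14], are also of the form (1.2). Since $B$ need not be positive, differences of convex operators are included.

Our upper bounds assume a global error bound, uniformly invertible linearizations, and a safeguard that halves the residual in every step. For compact $A$, Newton's method then satisfies

$$\|F(x_k)\|\le (c\,\omega_k)^k\,\|F(x_0)\|$$

from every starting point. The sequence $\omega_k\to0$ is determined by $\|B\|$ and the entropy numbers of $A$. The operator $\Phi$ enters only through the stability constant contained in $c$.

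We then change the method in one place: $\Phi$ is linearized at $Ax_k$ plus a Gaussian vector scaled by the residual. One sample is drawn per step, and nothing is averaged. If $A$ and $B$ are Hilbert–Schmidt operators, this gives

$$\|F(x_k)\|\le \Big(\frac{c\,\|A\|_{HS}\|B\|_{HS}}{k}\Big)^k\|F(x_0)\|$$

with probability at least $1-2^{-k}$.

The main result, Theorem 4.2, shows that no deterministic method can match the effect of this perturbation. Let $A$ act between Hilbert spaces with $\|A\|\le1/8$, and consider all problems (1.2) with $\|B\|\le1$ and a solution in the unit ball. Let $\delta_k^{\rm det}$ and $\delta_k^{\rm ran}$ be the smallest worst-case errors of deterministic and randomized methods that evaluate $\Phi$ and a subgradient at $k$ points. If the singular values of $A$ are of order $j^{-\beta}$, then

$$(\delta_k^{\rm det})^{1/k}\asymp(\ln k)^{-\beta},\qquad (\delta_k^{\rm ran})^{1/k}=k^{-\min\{\beta,1\}+o(1)}. \tag{1.3}$$

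Here $\asymp$ means equality up to constant factors. The first rate is attained by the plain Newton method. The second is attained by perturbed Newton steps whose noise is adapted to $k$. If $A$ is not compact, every method is at best linearly convergent on some problem of the class.

The difference is already visible in $\mathbb R^m$ with $A=I/8$. There, every deterministic method can be held to a linear rate for about $e^{m/8}$ evaluations, whereas the superlinear phase of the perturbed method begins after $O(m)$ evaluations. All our rates are R-rates. The lower bounds concern the class as a whole, and particular operators may be easier.

We next describe earlier work. For pointwise complementarity problems, Hintermüller and Ulbrich [10] proved under strict complementarity that any prescribed linear rate holds in a neighborhood that is the same for all sufficiently fine meshes. Globalized semismooth Newton methods in Hilbert space are studied in [18] and [1]. The latter paper gives global sublinear and linear rates. The superlinear convergence results of [1, 7, 18] are local or asymptotic. Bounds of the form $(c/k)^{\gamma k}$ are known for the conjugate gradient method [19] and for quasi-Newton methods on smooth problems [16]. For a convex equation in one variable, such a bound follows from Radzik's analysis of Newton's method [15].

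Our starting point is the estimate of the Newton remainder by a second difference in [3, Lemma 3.4], together with the dyadic summation in [3, Lemma 3.6]. Along a fixed ray, the normalized remainders at all dyadic scales have a bounded sum, so that most scales are good. This is an instance of the principle of quantitative differentiation [6]. A deterministic method can be led to a new ray in every step. After a Gaussian perturbation, the distribution of the ray is comparable to one fixed distribution, and the summation applies again.

Random evaluation points are familiar from first-order nonsmooth optimization [4, 13]. In stochastic semismooth Newton methods such as [8], by contrast, randomness is a sampling error that has to be controlled. Our lower bounds use the resisting oracle technique of [12] and chains of hidden random directions, as in [20].

Section 2 contains the remainder estimates. Section 3 proves the two global rates and gives examples. Section 4 is devoted to the lower bounds and the proof of (1.3). Section 5, an appendix, states the standard results that we use. Scalars are real throughout.

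## 2. Convex operators and their remainder functions.

Let $X$ be a separable Hilbert space and $Y$ a separable Banach space. Let $(P,\pi)$ be a $\sigma$-finite measure space for which $Z=L^2(P)$ is separable. Inequalities in $Z$ are meant almost everywhere. We consider (1.2) with $A\in\mathcal L(X,Y)$, $B\in\mathcal L(Z,X)$ and mappings $\Phi:Y\to Z$, $M:Y\to\mathcal L(Y,Z)$ such that

$$\|\Phi(y+h)-\Phi(y)\|\le\|h\|,\qquad \Phi(y+h)\ge\Phi(y)+M(y)h \qquad\text{for all } y,h\in Y. \tag{2.1}$$

Thus $\Phi$ is pointwise convex and $M(y)$ is a **subgradient** of $\Phi$ at $y$. Any other Lipschitz constant can be absorbed into $B$. We assume that $y\mapsto M(y)h$ is Borel measurable for every $h$.

By (2.1), $M(y)h$ lies between $\Phi(y)-\Phi(y-h)$ and $\Phi(y+h)-\Phi(y)$. Hence $\|M(y)\|\le\sqrt2$. The operator $F$ is Lipschitz with constant

$$\lambda=1+\|A\|\|B\|.$$

In Sections 2 and 3 we make the following **stability assumption**: $F$ has a zero $x^*$, the operators $I-BM(y)A$ are invertible, and for some $\kappa\ge1$

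$$\|x-x^*\|\le\kappa\|F(x)\|,\qquad \|(I-BM(y)A)^{-1}\|\le\kappa\qquad\text{for all }x\in X,\ y\in Y. \tag{2.2}$$

Put $y^*=Ax^*$. For $h\in Y$ and $j\in\mathbb Z$ we define the **Newton remainder**, the second difference and its rescalings by

$$\begin{aligned}
R(h)&=\Phi(y^*)-\Phi(y^*+h)+M(y^*+h)h,\\
D(h)&=\Phi(y^*+2h)-2\Phi(y^*+h)+\Phi(y^*),\qquad D_j(h)=2^jD(2^{-j}h).
\end{aligned}$$

**LEMMA 2.1.** *Let $h,h'\in Y$. Then:*

*(i) $0\le R(h)\le D(h)$.*

*(ii) $\|D_j(h)\|\le2\|h\|$ and $\|D_j(h)-D_j(h')\|\le4\|h-h'\|$ for all $j\in\mathbb Z$.*

*(iii) For every finite set $J\subset\mathbb Z$,*

$$\Big\|\sum_{j\in J}D_j(h)\Big\|\le4\|h\|,\qquad \sum_{j\in J}\|D_j(h)\|\le4\sqrt{|J|}\,\|h\|. \tag{2.3}$$

*Proof.* The subgradient inequality at $y^*+h$ with increments $-h$ and $h$ gives the two inequalities in (i). Part (ii) follows from the Lipschitz bound in (2.1).

For (iii), set $Q_j=2^j(\Phi(y^*+2^{-j}h)-\Phi(y^*))$. Then $\|Q_j\|\le\|h\|$ and $D_j(h)=2(Q_{j-1}-Q_j)$. Since all $D_j(h)$ are nonnegative, we may enlarge $J$ to an interval, and then the sum telescopes. This proves the first inequality. Nonnegativity also gives $\sum_{j\in J}\|D_j(h)\|^2\le\|\sum_{j\in J}D_j(h)\|^2$. The second inequality now follows from the Cauchy–Schwarz inequality. ∎

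The factor $\sqrt{|J|}$ improves when $B$ is smoothing. For an operator $L$ between Hilbert spaces with singular values $s_j(L)$, see Section 5, let

$$\rho_k(L)=\Big(\frac1k\sum_{j=1}^ks_j(L)^2\Big)^{1/2}\le\min\Big\{\|L\|,\ \frac{\|L\|_{HS}}{\sqrt k}\Big\}.$$

On $Z$ we introduce the seminorm

$$\nu(f)=\sup\{\|B(\varphi f)\|:\ \varphi\in L^\infty(P),\ |\varphi|\le1\}.$$

It satisfies $\nu(f)\le\|B\|\|f\|$, and $0\le f'\le f$ implies $\|Bf'\|\le\nu(f)$.

**LEMMA 2.2.** *If $J\subset\mathbb Z$ has at most $k$ elements, then for all $h\in Y$*

$$\sum_{j\in J}\nu(D_j(h))\le8\sqrt k\,\rho_k(B)\,\|h\|. \tag{2.4}$$

*Proof.* Write $B=B_1+B_2$ as in Lemma 5.1(i). The finite rank operator $B_1$ has the form $B_1f=\int_Pf(p)b(p)\,d\pi$, where $\|b\|_{L^2(P,X)}=\|B_1\|_{HS}\le\sqrt k\rho_k(B)$. Moreover, $\|B_2\|\le\rho_k(B)$. For $f\ge0$ it follows that

$$\nu(f)\le\int_Pf(p)\|b(p)\|\,d\pi+\rho_k(B)\|f\|.$$

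We insert $f=D_j(h)$ and sum over $J$. By the two inequalities in (2.3), each of the two terms contributes at most $4\sqrt k\rho_k(B)\|h\|$. ∎

**DEFINITION 2.3.** *For $y\in Y$, the* ***Newton point*** *$N(y)$ is the solution $z\in X$ of the linear equation*

$$z=B\big(\Phi(y)+M(y)(Az-y)\big). \tag{2.5}$$

The usual Newton step leads from $x$ to $N(Ax)$. The map $N$ is Borel measurable. Indeed, for $H=I-BM(y)A$ one can expand $H^{-1}=(H^*H)^{-1}H^*$ in a Neumann series that converges uniformly in $y$.

Subtracting $x^*=B\Phi(y^*)$ from (2.5) gives

$$(I-BM(y)A)(N(y)-x^*)=-BR(y-y^*).$$

By (2.2) and Lemma 2.1(i), we obtain the basic estimate

$$\|N(y^*+2^{-j}h)-x^*\|\le\kappa\,2^{-j}\,\nu(D_j(h))\qquad\text{for all }h\in Y,\ j\in\mathbb Z. \tag{2.6}$$

## 3. Global rates for Newton's method.

Let $\xi_0,\xi_1,\dots$ be independent copies of a random vector $\xi$ in $Y$. The choice $\xi=0$ is allowed. Starting from any $x_0\in X$, we write $r_i=\|F(x_i)\|$ and consider the following iteration.

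1. Let $j_i$ be the integer with $\kappa r_i\le2^{-j_i}<2\kappa r_i$.
2. Compute $z_i=N(Ax_i+2^{-j_i}\xi_i)$.
3. Choose $x_{i+1}$, as a measurable function of $\xi_0,\dots,\xi_i$, such that

$$r_{i+1}\le\min\{\|F(z_i)\|,\ r_i/2\}. \tag{3.1}$$

If $r_i=0$, the iteration stays at $x_i$. Otherwise one takes $x_{i+1}=z_i$ if this halves the residual, and falls back on an auxiliary method that does so if it does not. The safeguard enters the proofs only through its consequence

$$j_0<j_1<j_2<\cdots. \tag{3.2}$$

**REMARK 3.1.** Let $\|A\|\|B\|\le1/8$. Then (2.2) holds with $\kappa=5/4$, and $\lambda\le9/8$. One fixed point step $x\mapsto B\Phi(Ax)$ reduces both the error and the residual by a factor of at least $8$. For $\xi=0$ no safeguard is needed. Indeed, (2.6) and Lemma 2.1(ii) give

$$\|F(N(Ax))\|\le2\kappa^2\lambda\|A\|\|B\|\,\|F(x)\|\le\tfrac12\|F(x)\|.$$

**Linearization at the iterate.** Let $\mathcal B$ be the closed unit ball of $X$. The **entropy number** $\varepsilon_n(A)$ is the infimum of all $\varepsilon$ such that $A\mathcal B$ is covered by $n$ balls of radius $\varepsilon$ with centers in $A\mathcal B$. We set

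$$\omega_k=\|B\|\inf_{n\ge1}\Big(\varepsilon_n(A)+\|A\|\sqrt{n/k}\Big).$$

If $A$ is compact, then $\omega_k\to0$.

**PROPOSITION 3.2.** *Let (2.1) and (2.2) hold, and let $\xi=0$. Then the iteration satisfies*

$$r_k\le(8\kappa^2\lambda\,\omega_k)^k\,r_0\qquad\text{for all }k\ge1. \tag{3.3}$$

*Proof.* We may assume that $r_k>0$. For $i<k$, the vector $h_i=2^{j_i}(x_i-x^*)$ lies in $\mathcal B$ by (2.2). From (3.1) and (2.6) we get

$$r_{i+1}\le\lambda\|z_i-x^*\|\le2\kappa^2\lambda\|B\|\,\|D_{j_i}(Ah_i)\|\,r_i. \tag{3.4}$$

Let $\varepsilon>\varepsilon_n(A)$, and let $\eta_1,\dots,\eta_n$ be the centers of a corresponding cover. Assign each $i<k$ to a center within distance $\varepsilon$ of $Ah_i$, and let $k_l$ be the number of indices assigned to $\eta_l$. By (3.2) and Lemma 2.1(ii), (iii),

$$\sum_{i<k}\|D_{j_i}(Ah_i)\|\le4k\varepsilon+4\|A\|\sum_{l=1}^n\sqrt{k_l}\le4k\Big(\varepsilon+\|A\|\sqrt{n/k}\Big).$$

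We multiply the inequalities (3.4) and bound the geometric mean by the arithmetic mean. Taking the infimum over $\varepsilon$ and $n$ gives (3.3). ∎

**Linearization at a random point.** Let $(\phi_n)$ be an orthonormal basis of $X$, and let $g_n$ be independent standard normal variables. We call $C\in\mathcal L(X,Y)$ **admissible** if

$$\xi=\sum_ng_n\,C\phi_n \tag{3.5}$$

converges almost surely in $Y$ and $w(C):=\mathbb E\|\xi\|$ is finite. Operators of finite rank are admissible. If $Y$ is a Hilbert space, so are all Hilbert–Schmidt operators, and $w(C)\le\|C\|_{HS}$. One should think of $C$ as $A$ itself or an approximation of $A$. We set

$$q_k=\frac{w(C)\,\rho_k(B)}{\sqrt k}+\|B\|\,\|A-C\|. \tag{3.6}$$

The next lemma bounds the effect of one step by a number that depends on the scale, but not on the direction of the error.

**LEMMA 3.3.** *Let $C$ be admissible and let $\xi$ be given by (3.5). There are numbers $a_j\ge0$, $j\in\mathbb Z$, with the following properties.*

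*(i) If $\|x-x^*\|\le2^{-j}$, then*

$$\mathbb E\Big[\big(2^j\|N(Ax+2^{-j}\xi)-x^*\|\big)^{1/2}\Big]\le(e\kappa a_j)^{1/2}.$$

*(ii) If $J\subset\mathbb Z$ has at most $k$ elements, then $\sum_{j\in J}a_j\le8kq_k$.*

*Proof.* Define

$$U_j(y)=\nu(D_j(y))+4\|B\|\|A-C\|,\qquad a_j=\mathbb E\,U_j(\xi).$$

Part (ii) follows by taking expectations in (2.4) with $h=\xi$.

For (i), put $h=2^j(x-x^*)$, so that $\|h\|\le1$. By (2.6) and Lemma 2.1(ii),

$$2^j\|N(Ax+2^{-j}\xi)-x^*\|\le\kappa\,\nu(D_j(Ah+\xi))\le\kappa\,U_j(Ch+\xi).$$

The Cameron–Martin formula (Proposition 5.3) and the Cauchy–Schwarz inequality give

$$\mathbb E\big[U_j(Ch+\xi)^{1/2}\big]=\mathbb E\big[U_j(\xi)^{1/2}\Lambda_h\big]\le\big(a_j\,\mathbb E\Lambda_h^2\big)^{1/2}\le(ea_j)^{1/2}.\qquad∎$$

**PROPOSITION 3.4.** *Let (2.1) and (2.2) hold, let $C$ be admissible, and let $\xi$ be given by (3.5). For every $k\ge1$, with probability at least $1-2^{-k}$, the iteration satisfies*

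$$r_k\le(175\,\kappa^2\lambda\,q_k)^k\,r_0. \tag{3.7}$$

*Almost surely, (3.7) holds for all sufficiently large $k$. If $C=A$, then $q_k\le w(A)\|B\|/\sqrt k$. If moreover $Y$ is a Hilbert space and $A,B$ are Hilbert–Schmidt operators, then $q_k\le\|A\|_{HS}\|B\|_{HS}/k$.*

*Proof.* Assume $r_0>0$, let $\eta>0$ and put $c=2e\kappa^2\lambda$. Define

$$V_i=\Big(\frac{r_{i+1}}{c\,(a_{j_i}+\eta)\,r_i}\Big)^{1/2}\quad\text{if }r_i>0,$$

and $V_i=0$ otherwise. If $r_i>0$, then

$$r_{i+1}/r_i\le2\kappa\lambda\,2^{j_i}\|z_i-x^*\|.$$

The point $x_i$ and the index $j_i$ are determined by $\xi_0,\dots,\xi_{i-1}$, and $\|x_i-x^*\|\le2^{-j_i}$. Lemma 3.3(i) therefore gives $\mathbb E[V_i\mid\xi_0,\dots,\xi_{i-1}]\le1$. Consequently, $\mathbb E[V_0\cdots V_{k-1}]\le1$.

If $r_k>0$, the indices $j_0,\dots,j_{k-1}$ are distinct. Lemma 3.3(ii) and the inequality of the means then yield

$$(r_k/r_0)^{1/2}=\prod_{i<k}V_i\,\big(c(a_{j_i}+\eta)\big)^{1/2}\le\big(c(8q_k+\eta)\big)^{k/2}\prod_{i<k}V_i.$$

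The resulting inequality is trivial if $r_k=0$. Taking expectations and letting $\eta\to0$, we obtain

$$\mathbb E\big[(r_k/r_0)^{1/2}\big]\le(16e\kappa^2\lambda q_k)^{k/2}.$$

Since $64e<175$, Markov's inequality gives the first claim. The second follows from the Borel–Cantelli lemma, and the bounds for $q_k$ follow from (3.6). ∎

**REMARK 3.5.** (Mesh independence) Let $\Pi_h$ be the orthogonal projection onto a closed subspace $X_h\subset X$, and let $(\Phi_h,M_h)$ be any pair satisfying (2.1). Consider the discretized equation $x=\Pi_hB\Phi_h(Ax)$. Replacing $B$ by $\Pi_hB$ does not increase $\lambda$, $\omega_k$ or $q_k$. Hence (3.3) and (3.7) hold with the same factors for all discretizations that satisfy (2.2) with a common $\kappa$. Neither strict complementarity nor closeness of the discrete and continuous solutions is needed.

**Examples.** We apply Proposition 3.4 to the nonlocal operators of [3] and [7].

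**EXAMPLE 3.6.** Let $a\in L^\infty(0,1)$ and $b\in L^2(0,1)$, and consider

$$\dot u(t)=a(t)\max_{0\le s\le t}u(s)+b(t),\qquad u(0)=0.$$

For $x=\dot u-b$ this is of the form (1.2), with $X=Z=L^2(0,1)$, $Y=C[0,1]$ and

$$(Ax)(t)=\int_0^tx(s)\,ds,\qquad \Phi(y)(t)=\max_{0\le s\le t}(y+Ab)(s),\qquad Bf=af.$$

We let $(M(y)h)(t)$ be the value of $h$ at the first maximizer. Both $|\Phi(y+Ax)-\Phi(y)|$ and $|M(y)Ax|$ are bounded pointwise by $A|x|$. The $n$-th iterates of the maps $B\Phi(A\,\cdot)$ and $BM(y)A$ therefore have Lipschitz constant at most $\|a\|_\infty^n/n!$. Thus (2.2) holds with $\kappa=\exp\|a\|_\infty$, and a fixed number of Picard steps halves the residual.

For $C=A$, the vector $\xi$ is a Brownian path, and $w(A)\le2$. Hence $r_k\le(c/\sqrt k)^kr_0$ with probability at least $1-2^{-k}$, where $c$ depends only on $\|a\|_\infty$.

**EXAMPLE 3.7.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be open and bounded. The inverse $S$ of the Dirichlet Laplacian $-\Delta$ is a Hilbert–Schmidt operator on $L^2(\Omega)$. Given $\alpha>0$, $y_d\in L^2(\Omega)$ and an obstacle $\psi$ with nonempty feasible set, consider

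$$\min\ \tfrac12\|Su-y_d\|^2+\tfrac\alpha2\|\nabla u\|^2\quad\text{subject to}\quad u\in H^1_0(\Omega),\ u\ge\psi.$$

The optimality condition is $u=\Sigma(\alpha^{-1}S(y_d-Su))$, where $\Sigma$ is the solution operator of the obstacle problem. On $L^2(\Omega)$, this operator is monotone and Lipschitz with constant $L=\|S\|$. It is pointwise convex by [7, Lemma 3.3]. For $x=Su$ we obtain (1.2) with $X=Y=Z=L^2(\Omega)$ and

$$A=-L\alpha^{-1}S,\qquad B=S,\qquad \Phi(y)=\Sigma(L^{-1}y+\alpha^{-1}Sy_d).$$

Let $M$ be a measurable selection of the strong-weak Bouligand differential of $\Phi$. Its values are subgradients [7, Lemma 2.8]. As weak limits of derivatives of a monotone operator, they are positive semidefinite. So $F$ and all operators $I-BM(y)A$ are strongly monotone with constant $1$, and (2.2) holds with $\kappa=1$. The step $x\mapsto x-\lambda^{-2}F(x)$ multiplies the residual by at most $(1-\lambda^{-2})^{1/2}$, so a fixed number of such steps provides the safeguard.

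With $C=A$ we get, with probability at least $1-2^{-k}$,

$$r_k\le\Big(\frac{175\,\lambda\,\|S\|\,\|S\|_{HS}^2}{\alpha k}\Big)^kr_0.$$

The factor does not depend on $y_d$, $\psi$ or the starting point.

## 4. Optimality of the rates.

In this section $Y$ is a Hilbert space, too, and $\|A\|\le1/8$. Let $\mathcal C(A)$ be the class of all problems $(P,B,\Phi,M)$ as in Section 2 with $\|B\|\le1$ and $\|x^*\|\le1$. By Remark 3.1, all of them satisfy (2.2).

**DEFINITION 4.1.** *A* ***method*** *is given $A$, $P$ and $B$. It successively chooses points $y_1,y_2,\dots\in Y$ and receives the pairs $(\Phi(y_i),M(y_i))$. After $k$ such* ***evaluations*** *it proposes an approximation $\hat x_k$. For a* ***deterministic*** *method, all choices are measurable functions of the earlier answers. For a* ***randomized*** *method, they may also depend on an independent random variable.*

*We let $\delta^{\rm det}_k$ be the infimum of all $\delta$ for which some deterministic method achieves $\|\hat x_k-x^*\|\le\delta$ on every problem in $\mathcal C(A)$. The number $\delta_k^{\rm ran}$ is defined in the same way, with randomized methods that succeed on every problem with probability at least $1/2$.*

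There is no restriction on memory or on the computations between evaluations.

**THEOREM 4.2.** *Let $X,Y$ be separable Hilbert spaces and let $A\in\mathcal L(X,Y)$ with $\|A\|\le1/8$.*

*(i) If $s_j(A)\asymp j^{-\beta}$ for some $\beta>0$, then*

$$(\delta^{\rm det}_k)^{1/k}\asymp(\ln k)^{-\beta},\qquad k\ge2.$$

*This order is attained by Newton's method $x_{i+1}=N(Ax_i)$, $x_0=0$.*

*(ii) Under the same assumption,*

$$(\delta_k^{\rm ran})^{1/k}=k^{-\min\{\beta,1\}+o(1)}\qquad\text{as }k\to\infty.$$

*(iii) If $A$ is not compact, then for every method there is a problem in $\mathcal C(A)$ such that, with probability at least $3/4$,*

$$\|\hat x_k-x^*\|\ge\tfrac14\big(s_\infty(A)/8\big)^k\qquad\text{for all }k,$$

*where $s_\infty(A)=\lim_js_j(A)>0$.*

The proof occupies the rest of this section.

**Reduction to componentwise convex maps.** Let $P$ consist of $m\le\infty$ points with positive weights, and let $0<s<1$. By $\mathcal T(P,s)$ we denote the class of componentwise convex, $s$-Lipschitz maps $T:Z\to Z$, equipped with a measurable choice of subgradients, whose fixed point $u^*$ satisfies $\|u^*\|\le1$. Methods for approximating $u^*$ are defined as above, with evaluations of $T$ and its subgradient.

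The components of our maps will be maxima of finitely many functions. We always use a subgradient of the first function that attains the maximum, and the subgradient $0$ for a norm at the origin.

**LEMMA 4.3.** *Let $s<s_m(A)$. Every method for $\mathcal C(A)$ yields a method for $\mathcal T(P,s)$ whose error on any $T$ is at most the error of the given method, after the same number of evaluations, on an associated problem in $\mathcal C(A)$.*

*Proof.* By Lemma 5.1(ii) there is a linear isometry $B:Z\to X$ with $\|ABu\|\ge s\|u\|$ for all $u$. Hence $AB$ has a left inverse $V\in\mathcal L(Y,Z)$ with $\|V\|\le1/s$. For $T\in\mathcal T(P,s)$, the operator $\Phi=T\circ V$ defines a problem in $\mathcal C(A)$ with solution $x^*=Bu^*$. An evaluation of $\Phi$ at $y$ is obtained from one of $T$ at $Vy$. Finally, $\|B^*\hat x_k-u^*\|\le\|\hat x_k-x^*\|$. ∎

**A lower bound for deterministic methods.** On $\mathbb R^m$ we use the uniform probability measure, so that $\langle u,v\rangle=m^{-1}\sum_pu_pv_p$. All vectors in $\{-1,1\}^m$, including $\mathbf 1=(1,\dots,1)$, have norm one.

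**PROPOSITION 4.4.** *Let $P=\{1,\dots,m\}$ and $k+1\le e^{m/8}$. For every deterministic method there is a map in $\mathcal T(P,s)$ on which its error after $k$ evaluations is at least $\frac12(s/20)^k$.*

*Proof.* There is a set $\mathcal V\subset\{-1,1\}^m$ of $k+1$ vectors with pairwise inner products at most $1/2$. It can be chosen greedily, since by Proposition 5.4 each chosen vector excludes at most a fraction $e^{-m/8}$ of the cube.

Put $t_i=\frac12(s/20)^{i-1}$ and $c_0=0$. Suppose that the $i$-th evaluation is requested at $u^i$. Among the elements of $\mathcal V$ not used so far, let $v_i$ maximize $\langle v,u^i-c_{i-1}\rangle$. Define

$$c_i=c_{i-1}-t_iv_i,\qquad \ell_i(u)=c_i+s\big(\langle v_i,u-c_i\rangle-t_i/4\big)\mathbf 1.$$

We answer the request with the value and the subgradient of the componentwise maximum of $\ell_1,\dots,\ell_i$.

After $k$ evaluations, let $v_{k+1}$ be the remaining vector. For either sign we define

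$$c_{k+1}=c_k\pm t_{k+1}v_{k+1},\qquad \ell_{k+1}(u)=c_{k+1}+s\langle v_{k+1},u-c_{k+1}\rangle\mathbf 1,\qquad T=\max_{i\le k+1}\ell_i.$$

Each component of $T$ is convex and $s$-Lipschitz. Hence $T$ is $s$-Lipschitz.

We check that all answers were correct for $T$. Let $i<n\le k+1$. Then $\|c_n-c_i\|_\infty\le2t_{i+1}$, and the choice of $v_i$ gives

$$\langle v_i-v_n,u^i-c_i\rangle=\langle v_i-v_n,u^i-c_{i-1}\rangle+t_i(1-\langle v_n,v_i\rangle)\ge t_i/2.$$

In every component we thus have

$$\ell_i(u^i)-\ell_n(u^i)\ge-2t_{i+1}+s\big(t_i/2-2t_{i+1}-t_i/4\big)\ge st_i/4-4t_{i+1}>0.$$

So the pieces added after step $i$ do not affect $T$ near $u^i$.

Similarly, $\ell_i(c_{k+1})-c_{k+1}\le4t_{i+1}-st_i/4<0$ for $i\le k$. Therefore $T(c_{k+1})=c_{k+1}$, and $\|c_{k+1}\|\le2t_1=1$. The two signs give two maps in $\mathcal T(P,s)$ which produce the same answers and whose fixed points have distance $2t_{k+1}$. On one of them the error is at least $t_{k+1}$. ∎

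**Lower bounds for randomized methods.** In the next two proofs the map $T$ is random. We show that the error bound holds with probability at least $3/4$ for every deterministic method. By Fubini's theorem, each randomized method then has a fixed map on which the bound holds with probability at least $3/4$.

**PROPOSITION 4.5.** *Let $1\le n\le\infty$. Let $P$ be the disjoint union of $n$ blocks, where block $j$ has $d_j=\lceil32\ln(2j)\rceil$ points of weight $1/d_j$. For every method there is a map in $\mathcal T(P,s)$ such that, with probability at least $3/4$, the error after $k$ evaluations is at least $\frac14(s/4)^k$ for all $k<n$.*

*Proof.* Write $u_j\in\mathbb R^{d_j}$ for the blocks of $u\in Z$, so that $\|u\|^2=\sum_j\|u_j\|^2$. Let $v_j\in\{-1,1\}^{d_j}$ be independent and uniformly distributed, and put $t_j=\frac12(s/4)^{j-1}$. We define the blocks of $T$ by $T_1(u)=t_1v_1$ and, for $j<n$,

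$$T_{j+1}(u)=\max\Big\{\frac s2\|u_j\|\mathbf 1,\ \ s\Big(\langle v_j,u_j\rangle-\frac{t_j}4\Big)\mathbf 1+t_{j+1}v_{j+1}\Big\}-\frac34st_j\mathbf 1. \tag{4.1}$$

The block $T_{j+1}$ is a componentwise convex, $s$-Lipschitz function of $u_j$. At $u_j=t_jv_j$ the second entry is maximal, and $T_{j+1}(u)=t_{j+1}v_{j+1}$. Hence $T\in\mathcal T(P,s)$, with fixed point $u^*=(t_jv_j)_j$. On the other hand, if

$$\langle v_j,u_j\rangle\le\tfrac12\|u_j\|, \tag{4.2}$$

then the first entry in (4.1) is maximal in every component.

Let $T^{(i)}$ arise from $T$ by deleting the second entry in (4.1) for all $j\ge i$. This map depends only on $v_1,\dots,v_i$. We run a deterministic method, but answer its $i$-th request with $T^{(i)}$. In this run, the first $j$ evaluation points and the approximation after $j-1$ evaluations depend only on $v_1,\dots,v_{j-1}$. By Proposition 5.4, the probability that for some $j$ one of these $j+1$ points violates (4.2) is at most

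$$\sum_{j\ge1}(j+1)e^{-d_j/8}\le\sum_{j\ge1}\frac{j+1}{(2j)^4}<\frac14.$$

Outside this event all answers agree with those of $T$, so the run is the true one. The approximation $\hat u$ after $k$ evaluations then satisfies (4.2) with $j=k+1$. For this $j$,

$$\|\hat u-u^*\|^2\ge\|\hat u_j\|^2-t_j\|\hat u_j\|+t_j^2\ge\tfrac34t_j^2.\qquad∎$$

The second bound already holds in one dimension. It is responsible for the saturation at $\beta=1$.

**PROPOSITION 4.6.** *Let $P$ be a single point of weight one, let $0<\varepsilon<1$, and let $n>k/(1-\varepsilon)$ be an integer. For every method there is a map in $\mathcal T(P,s)$ such that, with probability at least $3/4$, the error after $k$ evaluations is at least $\frac1{16}\big(\frac{\varepsilon s}{64n}\big)^{n-1}$.*

*Proof.* Put $t_j=\frac12\big(\frac{\varepsilon s}{64n}\big)^{j-1}$. Let $c_0=0$, and let the increments $c_j-c_{j-1}$ be independent and uniformly distributed on $[-t_j,t_j]$. Then $|c_i-c_j|\le2t_{j+1}$ for $i>j$. Define $T=\max_{j\le n}\ell_j$, where $\ell_n(u)=c_n$ and

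$$\ell_j(u)=c_j+s(1-j/n)|u-c_j|-4t_{j+1},\qquad j<n.$$

We have $\ell_j(c_n)\le c_n$ for all $j$. So $T\in\mathcal T(P,s)$, with fixed point $c_n$. For $i>j$,

$$\ell_j(u)-\ell_i(u)\ge\frac sn|u-c_j|-8t_{j+1},$$

and this is positive if $|u-c_j|>\varepsilon t_j/8$. In that case the answer at $u$ is determined by $c_1,\dots,c_j$.

Fix a deterministic method. We disclose the numbers $c_1,\dots,c_n$ one after another. When an evaluation at $u$ is requested, we disclose the next number $c_j$, and call it a hit if $|u-c_j|\le\varepsilon t_j/8$. We continue until a number is not a hit or all numbers are disclosed. The answer at $u$ is then determined by the disclosed numbers.

Thus, when $c_j$ is disclosed, the current point $u$ is a function of $c_1,\dots,c_{j-1}$. A hit therefore has conditional probability at most $\varepsilon/8$, and the expected number of hits is at most $\varepsilon n/8$.

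Each evaluation discloses at most one number that is not a hit. If $c_n$ is disclosed within $k$ evaluations, there are thus at least $n-k>\varepsilon n$ hits. This has probability at most $1/8$. The complementary event, and the approximation $\hat u$ on that event, are determined by $c_1,\dots,c_{n-1}$. Hence the probability that $c_n$ is undisclosed and $|\hat u-c_n|<t_n/8$ is at most $1/8$, too. ∎

**Avoiding the residual evaluations.** The perturbed iteration of Section 3 needs extra evaluations for the residuals. To reach the exponent in Theorem 4.2(ii), we check the residual only once every $n$ steps.

**LEMMA 4.7.** *Let $C$ be admissible, let $n\ge1$, and let $\theta\le1/4$ be a power of two. Put $K=\lfloor k/(n+2)\rfloor$. There is a randomized method which, on every problem in $\mathcal C(A)$, satisfies*

$$\|\hat x_k-x^*\|\le(2\theta^n)^{K-H}$$

*with a random variable $H\ge0$ such that $\mathbb EH\le6nk\sqrt{q_k/\theta}$.*

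*Proof.* We use $\kappa=5/4$. The method maintains a point $x$ and a power of two $\sigma$ with $\|x-x^*\|\le\sigma$, beginning with $(x,\sigma)=(0,1)$. It performs $K$ rounds. In each round it sets $z_0=x$ and computes

$$z_{l+1}=N(Az_l+\theta^l\sigma\xi_l),\qquad l=0,\dots,n-1,$$

with new independent copies $\xi_l$ of (3.5). If $\kappa\|F(z_n)\|\le2\theta^n\sigma$, it replaces $(x,\sigma)$ by $(z_n,2\theta^n\sigma)$. Otherwise the round fails, and the new pair is $(B\Phi(Ax),\sigma/2)$.

In both cases the inequality $\|x-x^*\|\le\sigma$ is preserved and $\sigma$ decreases. A round takes at most $n+2$ evaluations. The error bound therefore holds with $H$ the number of failed rounds.

Since $\kappa\lambda\le2$, a round can fail only if $\|z_n-x^*\|>\theta^n\sigma$. Then there is an $l<n$ with

$$\|z_l-x^*\|\le\theta^l\sigma,\qquad\|z_{l+1}-x^*\|>\theta^{l+1}\sigma.$$

By Lemma 3.3(i) and Markov's inequality, this event has probability at most $(e\kappa a_j/\theta)^{1/2}$, conditionally on the earlier rounds, where $2^{-j}=\theta^l\sigma$. For fixed $l$, different rounds have different indices $j$. By Lemma 3.3(ii) and the Cauchy–Schwarz inequality, the sum of $a_j^{1/2}$ over these indices is at most $k\sqrt{8q_k}$. Summing over $l$ gives $\mathbb EH\le nk(8e\kappa q_k/\theta)^{1/2}$, and $8e\kappa<36$. ∎

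**Proof of Theorem 4.2.** We write $s_j=s_j(A)$ and use Lemma 4.3 with $s=s_m/2$ throughout.

*(i)* Proposition 4.4 with $m=\lceil8\ln(k+1)\rceil$ gives $\delta_k^{\rm det}\ge\frac12(s_m/40)^k$, and $s_m\asymp(\ln k)^{-\beta}$.

Conversely, Proposition 5.2 gives $\varepsilon_n(A)=O((\ln n)^{-\beta})$. Choosing $n=\lceil\sqrt k\rceil$, we find $\omega_k=O((\ln k)^{-\beta})$. By Remark 3.1, Proposition 3.2 applies to the plain Newton method, which takes one evaluation per step. Since $r_0\le\lambda$ and $\|x_k-x^*\|\le\kappa r_k$, the upper bound follows.

*(ii), lower bound.* Let $\gamma=\min\{\beta,1\}$. In Proposition 4.5 with $n=k+1$, the set $P$ has

$$m\le34(k+1)\ln(2k+2) \tag{4.3}$$

points. Hence $(\delta_k^{\rm ran})^{1/k}\ge k^{-\beta+o(1)}$. Proposition 4.6 with $n=\lfloor k/(1-\varepsilon)\rfloor+1$ gives $(\delta_k^{\rm ran})^{1/k}\ge k^{-1/(1-\varepsilon)+o(1)}$ for every $\varepsilon\in(0,1)$. Together, these bounds show that $(\delta_k^{\rm ran})^{1/k}\ge k^{-\gamma+o(1)}$.

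*(ii), upper bound.* We first arrange that, uniformly on $\mathcal C(A)$,

$$q_k=O(k^{-\gamma}\ln k). \tag{4.4}$$

If $\beta\le1/2$, let $C$ be the finite rank part of $A$ from Lemma 5.1(i). Then $q_k\le2\rho_k(A)$, which implies (4.4).

If $\beta>1/2$, we transfer part of the smoothing from $A$ to $B$. Put

$$\tau=k^{-\gamma},\qquad W=\Big(\frac{|A|+\tau I}{s_1+\tau}\Big)^{1/2},\qquad\tilde A=AW^{-1},\qquad\tilde B=WB.$$

Then $\tilde x^*=Wx^*$ solves $\tilde x=\tilde B\Phi(\tilde A\tilde x)$. We have $\|W\|=1$, $\|W^{-1}\|\le\sqrt{2k}$ and

$$s_j(\tilde A)^2=\frac{(s_1+\tau)s_j^2}{s_j+\tau}\le s_1^2,\qquad s_j(\tilde B)^2\le\frac{s_j+\tau}{s_1+\tau}.$$

So $\|\tilde A\|\le1/8$, and the transformed problem belongs to $\mathcal C(\tilde A)$. The operator $\tilde A$ is Hilbert–Schmidt, and we take $C=\tilde A$. For the transformed problem,

$$q_k^2\le\Big(\frac1k\sum_{j\le k}s_j+\frac1{k\tau}\sum_{j>k}s_j^2\Big)\Big(\frac1k\sum_{j\le k}s_j+\tau\Big).$$

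Here $k^{-1}\sum_{j\le k}s_j=O(k^{-\gamma}\ln k)$ and $(k\tau)^{-1}\sum_{j>k}s_j^2=O(k^{\gamma-2\beta})=O(k^{-\gamma})$. This proves (4.4). Transforming an approximation back multiplies its error by at most $\sqrt{2k}$.

Now fix $n\ge1$ and $0<\gamma'<\gamma$. For large $k$ we apply Lemma 4.7, with $\theta$ the largest power of two not exceeding $k^{-\gamma'}$. By (4.4), $\mathbb EH=o(k)$ uniformly on the class. With probability at least $1/2$ we have $H\le2\,\mathbb EH$, and then

$$\ln\|\hat x_k-x^*\|\le-\Big(\frac{n\gamma'}{n+2}+o(1)\Big)k\ln k.$$

Since $n$ and $\gamma'$ were arbitrary, $(\delta_k^{\rm ran})^{1/k}\le k^{-\gamma+o(1)}$.

*(iii)* Apply Proposition 4.5 with $n=m=\infty$. ∎

The same estimates locate the beginning of the superlinear phase in finite dimensions.

**COROLLARY 4.8.** *Let $X=Y=\mathbb R^m$ and $A=I/8$.*

*(i) If $k+1\le e^{m/8}$, then $\delta_k^{\rm det}\ge\frac12\,160^{-k}$.*

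*(ii) If $34(k+1)\ln(2k+2)\le m$, then $\delta_k^{\rm ran}\ge\frac14\,32^{-k}$.*

*(iii) On every problem in $\mathcal C(A)$, the iteration of Section 3 with $C=A$ and a fixed point step as safeguard achieves $r_k\le(39m/k)^kr_0$ with probability at least $1-2^{-k}$, using at most $3k+1$ evaluations.*

*Proof.* Parts (i) and (ii) follow from Lemma 4.3, Propositions 4.4 and 4.5, and (4.3), on letting $s\uparrow1/8$. For (iii), we have $\|A\|_{HS}\|B\|_{HS}\le m/8$, $\kappa=5/4$ and $\lambda\le9/8$, so Proposition 3.4 gives the bound. Each step needs one evaluation for $z_i$, one for $F(z_i)$, and at most one for the residual of the fixed point step. ∎

## 5. Appendix: singular values and random vectors.

Let $L$ be a bounded operator between separable Hilbert spaces, with polar decomposition $L=U|L|$. Its **singular values** are

$$s_j(L)=\inf\{\|L-L'\|:\operatorname{rank}L'<j\},\qquad s_\infty(L)=\lim_{j\to\infty}s_j(L).$$

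The operator $L$ is compact if and only if $s_\infty(L)=0$. Moreover, $\|L\|_{HS}^2=\sum_js_j(L)^2$ and $s_j(LL')\le s_j(L)\|L'\|$.

**LEMMA 5.1.** *(i) For every $k\ge1$ there is a decomposition $L=L_1+L_2$ with $\operatorname{rank}L_1\le k$, $\|L_1\|_{HS}\le\sqrt k\rho_k(L)$ and $\|L_2\|\le\rho_k(L)$.*

*(ii) If $1\le m\le\infty$ and $0<s<s_m(L)$, then $\|Lx\|\ge s\|x\|$ on some closed subspace of dimension $m$.*

*Proof.* Both claims follow from the spectral theorem. For (i), take $L_1=U(|L|-s_{k+1}(L)I)_+$. For (ii), the spectral subspace of $|L|$ belonging to $[s,\infty)$ has dimension at least $m$, since otherwise $s_m(L)\le s$. ∎

**PROPOSITION 5.2.** (Carl's inequality) *For every $\beta>0$ there is a constant $c_\beta$ such that*

$$\sup_{j\ge1}j^\beta\varepsilon_{2^{j-1}}(L)\le c_\beta\sup_{j\ge1}j^\beta s_j(L).$$

*Proof.* See [5, Theorem 1]. Requiring the centers to lie in the covered set changes the entropy numbers by at most a factor of two. ∎

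**PROPOSITION 5.3.** (Cameron–Martin formula) *Let $C$ be admissible, let $\xi$ be given by (3.5), and let $h\in X$. Put $\Lambda_h=\exp\big(\sum_ng_n\langle h,\phi_n\rangle-\frac12\|h\|^2\big)$. Then $\mathbb E\Lambda_h^2=\exp(\|h\|^2)$, and for every Borel function $f:Y\to[0,\infty)$*

$$\mathbb Ef(Ch+\xi)=\mathbb E[f(\xi)\Lambda_h].$$

*Proof.* See [2, Section 2.4], applied to the sequence $(g_n)$ and the shift $(\langle h,\phi_n\rangle)\in\ell^2$. ∎

**PROPOSITION 5.4.** (Hoeffding's inequality) *Let $v$ be uniformly distributed on $\{-1,1\}^d$. With the normalized inner product of Section 4, every $u\in\mathbb R^d$ satisfies*

$$\mathbb P\big(\langle v,u\rangle>\tfrac12\|u\|\big)\le e^{-d/8}.$$

*Proof.* See [11, Theorem 2]. ∎
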